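\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}

\title{Can the Score Expansion of Graph Diffusion Models\\ Be Proved in a Few Lines?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph diffusion model has to learn the score of a noisy graph distribution. \citet{Wang25} expressed this score as a linear term plus a ratio of two series of graph polynomials, with expected subgraph counts as coefficients. Their derivation symmetrizes a Taylor expansion twice and then changes its indices repeatedly. We replace these steps with one random matrix, built from a training graph and two independent permutations. The denominator is the moment generating function of this matrix, and the numerator is its gradient up to a constant. The printed formula contains a wrong sign and two normalization errors. We show that all three must be corrected, and we prove the corrected identity under the original hypotheses. The same matrix also gives a finite expansion that covers discrete noise.
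\end{abstract}

\section{Introduction}

Diffusion models generate graphs by learning to undo noise, so it matters which functions their backbones must compute. The main theorem of \citet[Theorem~4.1]{Wang25} answers this question for Gaussian noise. It writes the score in graph polynomial bases, which ties generation to subgraph counting.

The original proof, the only one we know, works from the score toward the bases. It expands an exponential and averages the coefficients over node permutations. It then uses the equivariance of each Taylor term to average a second time. A chain of substitutions, justified by isomorphisms between patterns, brings the numerator into its final form. The denominator is left to a similar calculation.

We start from the two series and sum them. Each summand is a product of two permutation averages, and is therefore one average over two independent permutations. Under that average, the sum over patterns is just a power of an inner product, multiplied out. The second symmetrization, the substitutions and the pattern isomorphisms all disappear. From the original proof we keep only the exponential series and the gradient of a Gaussian mixture.

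This paper provides:
\begin{itemize}
\item A self-contained proof of the expansion, with numerator and denominator treated together (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}).
\item Examples showing that three corrections to the printed statement are necessary (Section~\ref{sec:printed}).
\item A finite expansion for independent entrywise noise, with no condition on the number of edges (Corollary~\ref{cor:finite}).
\end{itemize}

\section{Preliminary}

Let $[n]=\{1,\dots,n\}$. For a pair $e=(i,j)\in[n]^2$, write $X_e=X_{ij}$, and let $U_e$ be the matrix with a one in position $e$ and zeros elsewhere. A map $\pi$ on nodes acts on pairs by $\pi e=(\pi(i),\pi(j))$. We write $\langle X,Z\rangle=\sum_e X_eZ_e$.

A \emph{graph} is a matrix $A\in\{0,1\}^{n\times n}$. Edges are ordered pairs, so a graph with $m$ edges has $\|A\|_F^2=m$. An undirected graph is a symmetric matrix. A distribution $p_0$ on graphs is \emph{permutation invariant} if relabeling the nodes preserves it. The \emph{diffusion model} draws $A_0\sim p_0$ and then draws $A_t\in\R^{n\times n}$ from
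\begin{equation}\label{eq:noise}
p_t(A_t\mid A_0)\propto\exp\Big(-\frac{\|A_t-\alpha_tA_0\|_F^2}{2\beta_t^2}\Big),\qquad \beta_t>0.
\end{equation}
The density of $A_t$ is $p_t$, and its \emph{score} is $\nabla\log p_t$. Throughout, $\lambda=\alpha_t/\beta_t^2$.

A \emph{pattern} $S$ is a directed multigraph, possibly with loops. It may carry a marked pair of nodes $e_0$. The invariant and equivariant \emph{graph polynomials} of \citet{Puny23}, normalized as in \citet{Wang25}, are
\begin{equation}\label{eq:bases}
Q_S(X)=\frac1{n!}\sum_{\phi}\prod_{e\in E(S)}X_{\phi e},\qquad
\tilde Q_{e_0,S}(X)=\frac1{n!}\sum_{\phi}U_{\phi e_0}\prod_{e\in E(S)}X_{\phi e}.
\end{equation}
Here $\phi$ ranges over injections of the nodes of $S$ into $[n]$, and edges are taken with multiplicity. If $S$ has node set $[n]$, these injections are the permutations. For a uniform permutation $\pi$, the definitions then read
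\begin{equation}\label{eq:avg}
Q_S(X)=\E_\pi\Big[\prod_{e\in E(S)}X_{\pi e}\Big],\qquad
\tilde Q_{e_0,S}(X)=\E_\pi\Big[U_{\pi e_0}\prod_{e\in E(S)}X_{\pi e}\Big].
\end{equation}

Given $e_0=(i,j)$ and $\ba\in[n]^{2k}$, put $e_l=(a_{2l-1},a_{2l})$ for $1\le l\le k$. The pattern $S_\ba$ has edges $e_1,\dots,e_k$. The pattern $S_{ij\ba}$ has edges $e_0,e_1,\dots,e_k$. The pattern $T_{ij\ba}$ has edges $e_1,\dots,e_k$ and marked pair $e_0$. We consider two choices of node set: the \emph{full} set $[n]$, and the \emph{minimal} set of labels that occur in the subscript.

\section{Analyzing the Existing Statement}\label{sec:printed}

\subsection{The Formula as Printed}

Define
\[
f_k(X)=\sum_{ij\in[n]^2}\sum_{\ba\in[n]^{2k}}\big[\E Q_{S_{ij\ba}}(A_0)\big]\tilde Q_{T_{ij\ba}}(X),\qquad
g_k(X)=\sum_{\ba\in[n]^{2k}}\big[\E Q_{S_\ba}(A_0)\big]Q_{S_\ba}(X).
\]
The expression printed for the score in \citet{Wang25} uses minimal node sets and equals
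\[
+\frac{A_t}{\beta_t^2}+\lambda\,\frac{\sum_k\lambda^kf_k(A_t)/k!}{n^2\sum_k\lambda^kg_k(A_t)/k!}.
\]
The factor $n^2$ comes from a sum over $ij$ in the denominator whose summand does not depend on $ij$. The correct formula has a minus sign on the linear term, omits this factor, and uses full node sets. The original derivation already treats the bases as the averages \eqref{eq:avg}, so the last change only makes its convention explicit.

\subsection{Evaluation on Two Examples}

Both examples are point masses that satisfy the hypotheses of the theorem.
\begin{itemize}
\item \textbf{The empty graph.} Every $f_k$ vanishes, and $p_t$ is a centered Gaussian with score $-A_t/\beta_t^2$. This forces the minus sign.
\item \textbf{The complete graph.} Let $n=4$ and $\alpha_t\neq0$, and let $A_0=K$ have zeros on the diagonal and ones elsewhere. The score at $A_t=0$ is $\lambda K$, so the ratio must equal $K$. Only $k=0$ contributes, and only the $12$ pairs with $i\ne j$ contribute to $f_0$. Minimal node sets give $f_0=12\cdot\frac12\cdot\frac{K}{24}$ and $g_0=24^{-2}$. Full node sets give $f_0=12\cdot1\cdot\frac{K}{12}$ and $g_0=1$.
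\end{itemize}
Table~\ref{tab:ratio} shows that both normalization changes are needed. Assigning the value $1$ to the pattern with no nodes does not help: its first row would become $K/64$ and $K/4$.

\begin{table}[h]
\centering
\caption{The ratio at $A_t=0$ for the complete graph on four nodes. The true value is $K$.}\label{tab:ratio}
\smallskip
\begin{tabular}{lcc}
\toprule
Node sets & With the factor $n^2$ & Without it\\
\midrule
Minimal & $9K$ (as printed) & $144K$\\
Full & $K/16$ & $K$\\
\bottomrule
\end{tabular}
\end{table}

\section{Why Does the Score Expand in Graph Polynomials?}

\subsection{Score Function from Two Random Permutations}

From now on, all patterns have node set $[n]$.

\begin{theorem}[\citealp{Wang25}, corrected]\label{thm:main}
Let $p_0$ be a permutation invariant distribution on graphs with $n$ nodes and $m$ edges. Under \eqref{eq:noise}, for every $A_t\in\R^{n\times n}$,
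\begin{equation}\label{eq:score}
\nabla\log p_t(A_t)=-\frac{1}{\beta_t^2}A_t+\frac{\alpha_t}{\beta_t^2}\,\frac{F_t(A_t)}{G_t(A_t)},
\end{equation}
where
\begin{align*}
F_t(A_t)&=\sum_{k=0}^\infty\sum_{ij\in[n]^2}\sum_{\ba\in[n]^{2k}}\frac{\alpha_t^k}{\beta_t^{2k}k!}\big[\E_{A_0\sim p_0}Q_{S_{ij\ba}}(A_0)\big]\tilde Q_{T_{ij\ba}}(A_t),\\
G_t(A_t)&=\sum_{k=0}^\infty\sum_{\ba\in[n]^{2k}}\frac{\alpha_t^k}{\beta_t^{2k}k!}\big[\E_{A_0\sim p_0}Q_{S_\ba}(A_0)\big]Q_{S_\ba}(A_t).
\end{align*}
Both series converge absolutely, and $G_t>0$.
\end{theorem}

To state the theorem with minimal node sets, multiply each summand by $((n-v)!)^2$, where $v$ is the number of distinct labels in its pattern. Indeed, an injection of $v$ nodes extends to exactly $(n-v)!$ permutations, and each summand contains two polynomials.

The proof in Appendix~\ref{app:main} rests on the matrix $B=\sum_e(A_0)_{\sigma e}U_{\pi e}$, where $\sigma$ and $\pi$ are independent uniform permutations. It can be read in two ways:
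\begin{itemize}
\item \textbf{As a training graph.} It is a relabeling of $A_0$, so it has distribution $p_0$ and determines the score.
\item \textbf{As a source of graph polynomials.} In its moments, averaging over $\sigma$ produces the subgraph counts of $A_0$, and averaging over $\pi$ produces the polynomials in $A_t$.
\end{itemize}

\subsection{A Finite Expansion for Entrywise Noise}

The series above involve patterns with repeated edges, which do not reduce to simple patterns when $A_t$ is real valued. Transforming the entries of $A_t$ first removes them. Below, a set $S\subseteq[n]^2$ also denotes the pattern with that edge set.

\begin{corollary}[of the construction]\label{cor:finite}
Let $p_0$ be any permutation invariant distribution on graphs with $n$ nodes. Suppose that, given $A_0$, the entries $(A_t)_e$ are independent with density or mass function $q(\,\cdot\mid (A_0)_e)$, where $q(\,\cdot\mid0)>0$. Put $Y_e=q((A_t)_e\mid1)/q((A_t)_e\mid0)-1$. Whenever $p_t(A_t)>0$,
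\begin{equation}\label{eq:finite}
\E[A_0\mid A_t]=\frac{\sum_{e_0\in[n]^2}\sum_{S\subseteq[n]^2}\big[\E Q_{S\cup\{e_0\}}(A_0)\big]\tilde Q_{e_0,S}(Y)}{\sum_{S\subseteq[n]^2}\big[\E Q_S(A_0)\big]Q_S(Y)}.
\end{equation}
For the noise \eqref{eq:noise}, $Y_e=\exp\big(\lambda(A_t)_e-\alpha_t^2/(2\beta_t^2)\big)-1$, and the score is $-A_t/\beta_t^2+\lambda\,\E[A_0\mid A_t]$.
\end{corollary}

The proof is in Appendix~\ref{app:finite}. A coefficient $\E Q_S(A_0)$ is nonzero exactly when $S$ embeds in a graph in the support of $p_0$. Besides arithmetic and one entrywise map, an exact backbone therefore needs only finitely many polynomials, each indexed by a training subgraph and possibly a marked edge. This is a finite form of the expressivity conclusion of \citet[Corollary~4.2]{Wang25}.

\section{Related Work}

\subsection{Scores of Graph Diffusion Models}

\citet{Niu20} and \citet{Jo22} developed graph generation with Gaussian noise, and \citet{Vignac23} used discrete noise. The relation between a Gaussian score and a posterior mean is Tweedie's formula \citep{Robbins56,Efron11}. \citet{Yan24} studied the Gaussian mixtures over relabeled training graphs that equivariant networks learn, and used a random relabeling to make sampling invariant. The closest work is \citet{Wang25}. The expansion is theirs, as is the idea of relating it to the exponential series. Our contribution is the shorter argument and the corrections.

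\subsection{Graph Polynomials and Permutation Averages}

\citet{Puny23} obtained the bases by averaging monomials over permutations, which is the viewpoint of \eqref{eq:avg}. \citet{Semerjian24} used graph-indexed polynomials for equivariant matrix denoising. For fixed $A_0$, the inner product $\langle B,X\rangle$ is the classical permutation statistic of \citet{Daniels44} and \citet{Mantel67}, whose moments are traditionally computed by sorting index patterns. Writing a product of averages as an average over independent variables is also a standard device. Here it makes that sorting unnecessary. The expansion of a likelihood ratio over edge sets, used for Corollary~\ref{cor:finite}, is familiar from planted subgraph problems; see \citet{Hopkins18} and the discussion in \citet{WeeMao25}.

\section{Conclusion}

The two series in the score expansion are a moment generating function and its rescaled gradient. One randomly relabeled training graph shows this directly, and also yields a finite formula for the optimal denoiser.

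\section{Limitation}

The formula as originally printed is false, so we prove its corrected form. Like the original, our results ignore node features. They give conditions sufficient for representing the score, and say nothing about necessary expressivity or efficient evaluation.

\section*{Impact Statement}

This is a theoretical note about a known identity. It introduces no model or dataset, and we foresee no direct societal risk.

\appendix

\section{The Score Expansion}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $X\in\R^{n\times n}$. Draw $A\sim p_0$ and uniform permutations $\sigma,\pi$, all independently, and set
\[
B=\sum_{e\in[n]^2}A_{\sigma e}U_{\pi e},\qquad\text{so that}\qquad \langle B,X\rangle=\sum_{e\in[n]^2}A_{\sigma e}X_{\pi e}.
\]
For each fixed $\sigma$ and $\pi$, the matrix $B$ is a relabeling of $A$. Hence $B\sim p_0$.

Multiply out the products below. Since $(A,\sigma)$ is independent of $\pi$, each expectation splits into two factors, which \eqref{eq:avg} identifies:
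\begin{align*}
\E\big[\langle B,X\rangle^k\big]
&=\sum_{e_1,\dots,e_k}\E\Big[\prod_{l=1}^kA_{\sigma e_l}\Big]\,\E\Big[\prod_{l=1}^kX_{\pi e_l}\Big]
=\sum_{\ba}\big[\E Q_{S_\ba}(A)\big]Q_{S_\ba}(X),\\
\E\big[B\langle B,X\rangle^k\big]
&=\sum_{e_0,\dots,e_k}\E\Big[\prod_{l=0}^kA_{\sigma e_l}\Big]\,\E\Big[U_{\pi e_0}\prod_{l=1}^kX_{\pi e_l}\Big]
=\sum_{ij,\,\ba}\big[\E Q_{S_{ij\ba}}(A)\big]\tilde Q_{T_{ij\ba}}(X).
\end{align*}
Weight these by $\lambda^k/k!$ and sum over $k$. Convergence is absolute, as each line has at most $n^{2k+2}$ terms, bounded entrywise by $\|X\|_F^k$. Since $B$ takes finitely many values, we obtain
\[
G_t(X)=\E\big[e^{\lambda\langle B,X\rangle}\big]>0,\qquad
F_t(X)=\E\big[Be^{\lambda\langle B,X\rangle}\big],\qquad\text{and hence}\qquad\nabla G_t=\lambda F_t.
\]
Finally, $B\sim p_0$ and $\|B\|_F^2=m$, so expanding the square in \eqref{eq:noise} gives
\[
p_t(X)=\E\big[p_t(X\mid B)\big]\propto e^{-\|X\|_F^2/(2\beta_t^2)}\,G_t(X).
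\]
The gradient of the logarithm is \eqref{eq:score}.
\end{proof}

\section{The Finite Expansion}\label{app:finite}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Fix the value $X$ of $A_t$, which fixes $Y$, and take $A,\sigma,\pi,B$ as in Appendix~\ref{app:main}. The entries of $B$ are binary, so $p_t(X\mid B)=L\prod_eq(X_e\mid0)$, where
\[
L=\prod_e(1+B_eY_e)=\prod_e(1+A_{\sigma e}Y_{\pi e})=\sum_{S\subseteq[n]^2}\ \prod_{e\in S}A_{\sigma e}\prod_{e\in S}Y_{\pi e}.
\]
Since $B\sim p_0$, Bayes' rule gives $\E[A_0\mid A_t=X]=\E[BL]/\E[L]$. By independence and \eqref{eq:avg}, $\E[L]$ is the denominator of \eqref{eq:finite}. Inserting $B=\sum_{e_0}A_{\sigma e_0}U_{\pi e_0}$ and using $A_{\sigma e_0}^2=A_{\sigma e_0}$ shows in the same way that $\E[BL]$ is the numerator.

For Gaussian noise, dividing the two normal densities gives the stated $Y_e$. Differentiating the finite mixture $p_t$ gives $\nabla\log p_t(X)=\E[\alpha_tA_0-X\mid A_t=X]/\beta_t^2$, which is the stated score.
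\end{proof}

\end{document}
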